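# On the Size of Solutions to Integer Programs with a Fixed Number of Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kannan and Monma proved that a solvable system of rational linear inequalities in integer variables has a solution of polynomial size. In this paper the same conclusion is obtained when the system also contains a fixed number of second-order cone constraints of any dimension, and a closed convex semialgebraic constraint on a fixed number of linear forms. The numbers of variables and of linear inequalities are unrestricted, some variables may be continuous, and the coefficients may lie in a real number field given with the input. The feasibility problem is therefore NP-complete. A linear objective which attains its maximum does so at a point of polynomial size. The bound fails if the number of cones is allowed to vary or if convexity is dropped.

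## 1. Introduction

Integer programming belongs to NP because a feasible system $Ax\ge b$ has an integral solution with polynomially many digits; see [2], [5] and [8]. This paper shows that the same holds for a class of convex systems which need be neither polyhedral nor rational.

Fix an integer $k\ge0$. The question considered, denoted by CIP($k$), is: "Given integers $0\le p\le n$, matrices and vectors over a real number field $\mathbb F$, and a closed convex semialgebraic set $T\subseteq\mathbb R^k$ defined over $\mathbb F$, is there an $x\in\mathbb Z^p\times\mathbb R^{n-p}$ satisfying

$$Ax\ge b,\qquad \|B_ix+e_i\|\le f_i\cdot x+h_i\quad(1\le i\le k),\qquad Hx\in T\,?\text{"}\tag{1}$$

The norm is Euclidean, and $A$ and the $B_i$ may have any number of rows. Ordinary integer programming is the case $k=0$, $p=n$, $\mathbb F=\mathbb Q$.

Irrational numbers cannot be avoided, even when the data are rational. For instance, the constraints

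$$\|(x,x)\|\le y,\qquad \|(y,y)\|\le 2x\tag{2}$$

define the ray $y=\sqrt2\,x$, $x\ge0$; compare [11]. The classical proofs shorten a solution by moving it along integral directions, and here there may be no such direction.

Section 2 proves the bound. Section 3 treats optimization and other variations, and gives examples showing that the restrictions are needed.

## 2. A proof that CIP($k$) is in NP

The field $\mathbb F=\mathbb Q(\theta)$ is given by the minimal polynomial of $\theta$ and an isolating interval. Its elements are written in the basis $1,\theta,\dots,\theta^{D-1}$, where $D=[\mathbb F:\mathbb Q]$. The set $T$ is given by a quantifier-free formula, and all polynomials are written densely. Let $L\ge2$ be the length of the input. Call the points of $\mathbb Z^p\times\mathbb R^{n-p}$ *mixed-integer*, and let $S$ be the set of those which satisfy (1).

**Theorem 1:** *For each $k$ there is a constant $c_k$ with the following property. If $S$ is nonempty, it contains a point whose first $p$ coordinates have absolute value at most $2^{L^{c_k}}$, and whose other coordinates can be written with total length at most $L^{c_k}$ over a real number field containing $\mathbb F$. Consequently CIP($k$) is NP-complete for every fixed $k$.*

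For rational linear systems the bound of [8] has been made sharp. Veselov [16] showed that a system $Ax=b$ of full row rank, if solvable in nonnegative integers, has such a solution bounded by the largest absolute maximal minor of $(A\ b)$. Theorem 1 does not change that estimate; it enlarges the class of systems which have a polynomial bound.

Three earlier extensions should be compared with it.

- Tarasov and Khachiyan [14] bound the integral solutions of convex polynomial inequalities with integral coefficients. The polynomials themselves must be convex, which excludes (2).
- Del Pia, Dey and Molinaro [4] allow continuous variables and one rational quadratic inequality. That inequality may be nonconvex, so neither their theorem nor Theorem 1 contains the other.
- The closest result is that of Khachiyan and Porkolab [9]. It covers every convex semialgebraic set, including polyhedra with algebraic coefficients. For polynomials of degree at most $d\geq 2$ with $l$-bit coefficients it gives $l\,d^{O(n^4)}$ digits, which is polynomial only when $n$ is fixed.

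Theorem 1 is polynomial in $n$. To our knowledge this is new already for linear inequalities over $\mathbb Q(\sqrt2)$.

As in [9], we either find an integer point or fix the value of a bounded integral linear function. Fixing such functions one at a time can take $n$ rounds, and the sizes then cease to be polynomial. We instead read all the bounded functions from one face of a dual cone and fix them together. A further round is needed only if a cone can be replaced by something simpler, as in the facial reduction of Borwein and Wolkowicz [3]. The number of rounds then depends on $k$ alone.

**Proof of Theorem 1:**

Below, "bounded number" means bounded in terms of $k$, and $c$ denotes a constant depending only on $k$, not always the same one. An object is *small* if it can be written with length at most $L^c$ over a real number field containing the current one. We then take that field as the current one. A bounded number of such constructions may be composed. A nonzero small number has absolute value between $2^{-L^c}$ and $2^{L^c}$, and linear algebra on small data gives small results.

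Four published results are used.

**(A) Sampling** [6, Theorem 1.2]. Let $Q:\mathbb R^N\to\mathbb R^r$ have components of degree at most 2, and let $\Psi$ be a polynomial of degree $\delta$ in $r$ variables, all with integral coefficients. Every connected component of $\{x:\Psi(Q(x))=0\}$ contains a point with a real univariate representation of degree $(\delta N)^{O(r)}$, whose bit size is at most $(\delta N)^{O(r)}$ times that of the data. In particular, the point is small if the data are small and $r$ is bounded.

**(B) Quantifier elimination** [1, Chapter 14]. A first-order formula over the reals with a bounded number of free and quantified variables has a quantifier-free equivalent of polynomial length. Algebraic coefficients are handled by treating $\theta$ as one more variable.

**(C) Flatness** [7]. There is an $\omega(p)=O(p^2)$ such that every convex body in $\mathbb R^p$ without integer points has width at most $\omega(p)$ with respect to some nonzero $v\in\mathbb Z^p$. The width is $\max v\cdot y-\min v\cdot y$, taken over the body.

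**(D) Duality** [12, §31]. Let $K$ be a closed convex cone with dual cone $K^*$, and suppose that $Gx-g\in\operatorname{int}K$ for some $x$. If $\inf\{u\cdot x:Gx-g\in K\}$ is finite, it equals $\lambda\cdot g$ for some $\lambda\in K^*$ with $G^T\lambda=u$.

We begin with real solutions. The choice of a maximal set of tight rows is familiar from quadratic programming [15].

**Lemma 1:** *Let $P\subseteq\mathbb R^N$ be given by a small system of weak or strict linear inequalities. Let $Q:\mathbb R^N\to\mathbb R^r$ be a small map of degree at most 2, with $r$ bounded, and let $W\subseteq\mathbb R^r$ be a small semialgebraic set. If some $x\in P$ has $Q(x)\in W$, then some small $x$ does.*

**Proof:** Replace each strict inequality $a\cdot x>\beta$ by $a\cdot x\ge\beta+t$, where $t$ is one new variable. Add $t$ to the components of $Q$ and require $t>0$ in $W$. We may thus assume that $P=\{x:Ax\ge b\}$.

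Take a solution $x^*$. Among the polynomials describing $W$, let $f$ be the sum of the squares of those which vanish at $Q(x^*)$, and let $h$ be the product of the others. Put

$$Z=\{(x,s): f(Q(x))=0,\ s\,h(Q(x))=1\}.$$

The signs of the describing polynomials are locally constant on $Z$. So the part $X$ of $Z$ where they agree with the signs at $Q(x^*)$ is open and closed in $Z$, and $Q(x)\in W$ on $X$.

Choose a point of $X$ with $x\in P$ whose set $I$ of tight rows is maximal. Let $X_0\subseteq X$ be its connected component in

$$Z_I=Z\cap\{A_Ix=b_I\}.$$

Consider the points of $X_0$ at which every row outside $I$ is strictly satisfied. They form a nonempty open subset of $X_0$. This subset is also closed, since a limit point lies in $P$ and, by maximality, has no further tight row. Hence $x\in P$ throughout $X_0$, and it suffices to find a small point of $X_0$.

The set $Z_I$ is the zero set of one small polynomial $\Psi$ in the $r+2$ functions $Q(x)$, $s$ and $\|A_Ix-b_I\|^2$. If the data are rational, (A) applies after clearing denominators.

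Otherwise let the data lie in $\mathbb Q(\theta)$, where $\theta$ has minimal polynomial $\mu$ of degree $D$. Put $\xi_0=(1,x,s)$, and introduce a scalar variable $\tau$ and vector variables $\xi_1,\dots,\xi_{D-1}$. With $\xi^-=(\xi_0,\dots,\xi_{D-2})$ and $\xi^+=(\xi_1,\dots,\xi_{D-1})$, impose

$$\mu(\tau)=0,\qquad \|\xi^+\|^2-2\tau\,\xi^+\!\cdot\xi^-+\tau^2\|\xi^-\|^2=0.\tag{3}$$

The second equation says that $\xi_j=\tau^j\xi_0$ for all $j$. When $\tau=\theta$, each of our $r+2$ functions is therefore a rational polynomial of degree at most 2 in the entries of the $\xi_j$. Rewrite them in this way, and replace $\theta$ by $\tau$ in the coefficients of $\Psi$.

Adding the squares of $\Psi$ and of the two left sides in (3) gives one rational polynomial in $r+6$ functions of degree at most 2. The part of its zero set with $\tau=\theta$ is open and closed, and is homeomorphic to $Z_I$. Now (A) gives a small point of $X_0$, over a field containing $\theta$. ∎

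Assume from now on that $S\neq\emptyset$. The closure $C$ of $\{(ty,t):y\in T,\ t>0\}$ is a convex cone, and it is small by (B). Moreover $y\in T$ if and only if $(y,1)\in C$. Thus (1) takes the form

$$Y=\{x\in\mathbb R^n:Gx-g\in K\},\qquad K=\mathbb R^m_+\times\mathcal L_1\times\dots\times\mathcal L_j\times C.\tag{4}$$

Here each $\mathcal L_i$ is a Lorentz cone $\{(t,y):\|y\|\le t\}$, and $C\subseteq\mathbb R^d$ is a closed convex semialgebraic cone.

We call (4) a *system* of *order* $j+d$. All systems below have bounded order. The *linear rows* are those belonging to $\mathbb R^m_+$, and a *Slater point* is an $x$ with $Gx-g\in\operatorname{int}K$. Lorentz cones are self-dual and $C^*$ is small by (B), so $K^*$ has the same form as $K$. Membership in $Y$, $K$ or $K^*$ is a condition to which Lemma 1 applies.

**Lemma 2:** *Let $M$ be a small cone of the form in (4), and let $E$ be a small affine subspace meeting $M$. Let $F$ be the smallest face of $M$ containing $E\cap M$. Then $E$ contains a small point of the relative interior of $F$. The face $F$ is a product of faces $F_i$ of the factors of $M$, and the spans of the $F_i$ have bases which together are small.*

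**Proof:** Every face of a product is a product of faces. The relative interior of $E\cap M$ lies in that of $F$. A point $y\in E\cap M$ is in the relative interior of $F$ exactly when, for each $i$, the smallest face containing the component $y_i$ has dimension $\dim F_i$.

For a half-line, this condition is $y_i=0$ or $y_i>0$. The faces of a Lorentz cone are the origin, the boundary rays and the whole cone, so there the condition prescribes the signs of $t$ and of $t^2-\|y\|^2$. For the last factor $C$, the span of the smallest face containing $y_i$ is

$$V(y_i)=\{v: y_i\pm\varepsilon v\in C\text{ for some }\varepsilon>0\}.$$

Prescribing its dimension is a first-order condition in a bounded number of variables. By (B) and Lemma 1 there is a small $y$ satisfying all these conditions.

For a half-line or a Lorentz cone, the span of $F_i$ is zero, the line through $y_i$, or the whole space. For $C$, the bases of $V(y_i)$ form a set defined by a first-order formula in a bounded number of variables. By (B) and Lemma 1, one of them is small. ∎

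Let $\pi$ denote projection onto the integer coordinates.

**Lemma 3:** *Let $E\subseteq\mathbb R^n$ be a small affine subspace containing a mixed-integer point. There is a small affine map $\varphi:\mathbb R^{p'}\times\mathbb R^{n'}\to E$ which takes $\mathbb Z^{p'}\times\mathbb R^{n'}$ onto the set of mixed-integer points of $E$.*

**Proof:** Eliminate the continuous variables. This gives equations for $\pi(E)$, and expresses the continuous variables as affine functions of $\pi(x)$ and of $n'$ free parameters. An integer vector satisfies the equations for $\pi(E)$ if and only if it satisfies the rational equations obtained by comparing coefficients of $1,\theta,\dots,\theta^{D-1}$. By the Hermite normal form [13, Chapter 5], the integral solutions of these are $x^0+\Gamma\mathbb Z^{p'}$, with $x^0$ and $\Gamma$ small and integral. Substituting gives $\varphi$. ∎

Substituting $x=\varphi(x')$ in (4) does not change the order. The next lemma identifies the bounded linear functions.

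**Lemma 4:** *Suppose that a small system $Y$ has a Slater point. Then the space*

$$\mathcal B=\{u\in\mathbb R^n:|u\cdot x|\text{ is bounded on }Y\}$$

*has a small basis. For each small $u\in\mathcal B$ we have $|u\cdot x|\le2^{L^c}$ on $Y$.*

**Proof:** Let $F$ be the smallest face of $K^*$ containing $K^*\cap\ker G^T$, and let $\lambda^*\in\ker G^T$ lie in its relative interior. We claim that

$$\mathcal B=G^T(\operatorname{span}F).\tag{5}$$

If $\nu\in\operatorname{span}F$, then $t\lambda^*\pm\nu\in K^*$ for large $t$. Hence, for $x\in Y$,

$$|\nu\cdot(Gx-g)|\le t\lambda^*\cdot(Gx-g)=-t\lambda^*\cdot g,$$

and $G^T\nu\in\mathcal B$.

Conversely, let $u\in\mathcal B$. By (D) there are $\lambda,\lambda'\in K^*$ with $G^T\lambda=u$ and $G^T\lambda'=-u$. Then $\lambda+\lambda'\in K^*\cap\ker G^T\subseteq F$, and so $\lambda\in F$ because $F$ is a face. This proves (5), and Lemma 2 supplies the basis.

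If $u$ is small, Lemma 1 lets us take $\lambda$ and $\lambda'$ small. Then $\lambda\cdot g\le u\cdot x\le-\lambda'\cdot g$ on $Y$. ∎

Call a system *wide* if it has a Slater point and $|v\cdot\pi(x)|$ is unbounded on it for every nonzero integral $v$. The second condition is vacuous when there are no integer variables.

**Lemma 5:** *Let $z$ be a mixed-integer point, of any size, of a small system $Y$. There are a small wide system $Y'$ and a small affine map $\varphi$ such that:*

*(i) $\varphi(Y')\subseteq Y$;*

*(ii) $\varphi$ takes mixed-integer points to mixed-integer points;*

*(iii) $z=\varphi(z')$ for some mixed-integer $z'\in Y'$.*

**Proof:** We use induction on the order. Apply Lemma 3 to the affine subspace defined by all the linear rows which are tight at $z$. After substitution these rows hold identically and can be deleted. We may therefore assume that every linear row is strict at $z$. There are two cases.

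*Case 1: $Y$ has no Slater point.*

Apply Lemma 2 to $M=K$ and $E=\{Gx-g:x\in\mathbb R^n\}$. The face $F$ does not span the whole space, since otherwise there would be a Slater point. Its factors on the linear rows are full half-lines, because these rows are strict at $z$. Hence, for some Lorentz cone or for $C$, the span $V$ of the corresponding face is a proper subspace. It has a small basis.

Intersecting that cone with $V$ leaves $Y$ unchanged. A Lorentz cone becomes the origin or a ray, and is replaced by linear rows. The cone $C$ is replaced by linear equations for $V$, together with a cone of dimension $\dim V<d$ written in coordinates on $V$. Either way we obtain a small system of lower order, and the induction hypothesis applies. This case cannot occur at order zero.

*Case 2: $Y$ has a Slater point.*

Consider the space of all $u\in\mathbb Q^p$ with $(u,0)\in\mathcal B$. Lemma 4 gives small equations for $\mathcal B$. Comparing coefficients in a basis of their field gives small rational equations for this space. It therefore has a small integral basis, which we take as the rows of a matrix $U$.

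By Lemma 4 the integral vector $U\pi(z)$ is small. Thus

$$E=\{x:U\pi(x)=U\pi(z)\}$$

is a small affine subspace. Parametrize it as in Lemma 3 by $\varphi(y,y')=(x^0+\Gamma y,\,y')$, where the columns of $\Gamma$ are a basis of $\mathbb Z^p\cap\ker U$. Put $Y'=\varphi^{-1}(Y)$. Its linear rows are still strict at the preimage of $z$. If $Y'$ has no Slater point, Case 1 applies to it and we are done.

Otherwise $E$ contains an interior point $x_0$ of $Y$. We show that every linear function bounded on $Y\cap E$ is bounded on $Y$.

The map $U\pi$ is bounded on $Y$. For each $x\in Y$ we can therefore choose a vector $w(x)$ with

$$U\pi(w(x))=U\pi(x-x_0)$$

and with norm bounded independently of $x$. Fix $\delta>0$ such that $x_0-\delta w(x)\in Y$ for every $x\in Y$. By convexity,

$$\frac{\delta x+x_0-\delta w(x)}{1+\delta}\in Y\cap E.$$

A linear function bounded on these points is bounded on $Y$, as asserted. No estimate for $\delta$ is needed.

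Now let $v$ be integral, with $v\cdot y$ bounded on $Y'$. Choose $u\in\mathbb Q^p$ with $\Gamma^Tu=v$. Then $u\cdot\pi(x)$ is bounded on $Y\cap E$, and hence on $Y$. So $u$ lies in the row space of $U$, which gives $v=\Gamma^Tu=0$. Thus $Y'$ is wide.

Each use of the induction hypothesis lowers the order. Only a bounded number of constructions have been composed, so the final system and map are small. ∎

**Lemma 6:** *A small wide system $Y$ has a small mixed-integer point.*

**Proof:** If $p=0$, use Lemma 1. Otherwise take a small Slater point $x_0$, which exists by Lemma 2.

Each component of $Gx_0-g$ is at distance at least $2^{-L^c}$ from the complement of its cone. For a half-line this holds because the component is a small positive number. For a Lorentz cone use

$$t-\|y\|\ge\frac{t^2-\|y\|^2}{2t}.$$

For $C$, apply (B) and Lemma 1 to the set of positive radii of balls about the component which lie in $C$. Consequently $Y$ contains the ball about $x_0$ of some rational radius $\varepsilon=2^{-\lceil L^c\rceil}$.

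Let $\omega=\lceil\omega(p)\rceil$, and consider a nonzero $v\in\mathbb Z^p$ with $\|v\|\le\omega/\varepsilon$. Since $Y$ is wide, one of the two sets

$$Y\cap\{x:\pm v\cdot\pi(x-x_0)\ge\omega+1\}$$

is nonempty. The descriptions of these sets have length at most $L^c$, uniformly in $v$. By Lemma 1 there is a single $R$, with $1\le R\le2^{L^c}$, such that for every such $v$ one of the two sets has a point within distance $R$ of $x_0$.

Consider the convex body

$$Y_R=\pi\bigl(Y\cap\{x:\|x-x_0\|\le R\}\bigr).$$

Its width exceeds $\omega$ for every nonzero integral $v$ with $\|v\|\le\omega/\varepsilon$, by the choice of $R$. For every longer $v$ its width is at least $2\varepsilon\|v\|>\omega$. By (C) it contains an integer point $y$, and $y$ is small. Lemma 1, applied to $Y\cap\{x:\pi(x)=y\}$, gives a small mixed-integer point. ∎

To complete the proof of Theorem 1, apply Lemma 5 to any $z\in S$, and apply Lemma 6 to the resulting system $Y'$. The image under $\varphi$ of the point obtained is a small point of $S$.

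This point is a certificate, because arithmetic and sign tests in a real number field, encoded as above, take polynomial time [1]. The conditions that $T$ be closed and convex can also be checked in polynomial time, since $k$ is fixed. Hence CIP($k$) is in NP. It is NP-hard because it contains ordinary integer programming. ∎

## 3. Variations of CIP($k$)

We first consider optimization. For these systems a finite supremum need not be attained, so attainment has to be assumed.

**Theorem 2:** *Fix $k$, and let $a\in\mathbb F^n$ be part of the input. If $a\cdot x$ attains its maximum on $S$, then it does so at a point of polynomial size, in the sense of Theorem 1.*

**Proof:** Let $z$ be a maximizer. Take a small $x^1\in S$ and add the row $a\cdot x\ge a\cdot x^1$. Apply Lemma 5 to $z$, and put $\ell(x')=a\cdot\varphi(x')$. The affine function $\ell$ is bounded below on $Y'$, and $z'$ maximizes it among the mixed-integer points of $Y'$.

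We claim that $z'$ maximizes $\ell$ on all of $Y'$. If not, there are a Slater point $x_0$ and a rational $\gamma$ with $\ell(z')<\gamma<\ell(x_0)$. Put $Y''=Y'\cap\{\ell\ge\gamma\}$. Since $\ell$ is bounded below on $Y'$, there is a $\delta>0$ with

$$x_0+\delta(Y'-x_0)\subseteq Y''.$$

So $Y''$ is wide. Lemma 6, with $Y''$ as the input, gives a mixed-integer point of $Y''$. This contradicts the choice of $z'$.

Write $Y'=\{x:Gx-g\in K\}$, and let $u$ be the linear part of $-\ell$. By the claim and (D), the conditions

$$Gx-g\in K,\qquad\lambda\in K^*,\qquad G^T\lambda=u,\qquad u\cdot x=\lambda\cdot g$$

have a real solution. Every solution maximizes $\ell$ on $Y'$, and by Lemma 1 there is a small one. Hence the optimal value $\beta=a\cdot z$ is small. Add the row $a\cdot x\ge\beta$ to (1) and apply Theorem 1. ∎

Several other constraints fit the form (1).

- A convex quadratic inequality is a single cone constraint. An $LDL^T$ factorization writes its quadratic part as a weighted sum of squares. Each positive weight is a sum of squares in a real quadratic extension, but the extensions may differ; for rational data, Lagrange's four-square theorem avoids them. Thus a fixed number of rational convex quadratic inequalities is covered.
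- Any number of strict linear inequalities costs one more cone. Give them a common continuous margin $t$, and require $\|(2,t-s)\|\le t+s$ for a further continuous variable $s$. This can be satisfied exactly when $t>0$.
- A fixed number of linear matrix inequalities of fixed order can be placed in $T$.

The restrictions in Theorem 1 cannot simply be removed.

If $k$ varies, consider the system

$$x_1\ge2,\qquad\|(2x_i,\,x_{i+1}-1)\|\le x_{i+1}+1\quad(1\le i\le k).$$

It says that $x_{i+1}\ge x_i^2$, and so forces $x_{k+1}\ge2^{2^k}$. This example is due to Khachiyan; see [4]. We have not tried to determine the best exponent $c_k$.

If $T$ need not be convex, take the curve $x^2-5^{2e+1}y^2=-1$. It has integer points, but all of them have exponentially many digits in $e$ [10].

Finally, the continuous coordinates cannot be required to be rational, as (2) with $x=1$ shows.

Table I summarizes the results. Every problem in it may include any number of linear inequalities.

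| Problem data | Further constraints | Result |
|---|---|---|
| 1. Rational | None | Polynomial size; NP-complete [2], [5], [8] |
| 2. Rational | One quadratic inequality | Polynomial size; NP-complete [4] |
| 3. Rational, $n$ fixed, all variables integral | A convex semialgebraic set | Polynomial size; in P [9] |
| 4. Real number field | Strict linear inequalities | Polynomial size; NP-complete (Theorem 1) |
| 5. Real number field, $k$ fixed | $k$ second-order cones and a closed convex semialgebraic $T\subseteq\mathbb R^k$ | Polynomial size; NP-complete (Theorem 1) |
| 6. As in 5 | Linear objective whose maximum is attained | A maximizer of polynomial size (Theorem 2) |
| 7. Rational, $k$ variable | $k$ second-order cones | No polynomial bound [4] |
| 8. Rational, $k=2$ | Nonconvex $T$ | No polynomial bound [10] |

Table I.
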